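# Shrinkage versus Swaps: Sharp Sample Thresholds for the Hierarchy of Local Minima in Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hierarchy of local minima that Hazimeh and Mazumder introduced for $L_0$-regularized least squares, and ask how many samples make *every* member of a given level recover the true support. For Gaussian designs with $s$ true features, we find the sharp threshold for coordinate-wise minima and for full swap inescapable minima. It is an explicit function of the ridge parameter $\lambda_2$ and the swap order $k$. Swaps of order $o(s)$ save no samples. A ridge parameter above a universal constant, about $0.0442$, makes every coordinate-wise minimum accurate at the threshold of the global minimizer. For smaller $\lambda_2$, we give the exact swap order that has the same effect. Without shrinkage, spurious minima survive however large $n/(s\log(p/s))$ is. Full swaps remove them only once $k$ reaches the optimal objective divided by $\lambda_0$, and partial swaps of order $O(s)$ never do.

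## 1 Introduction

We consider a response $y\in\mathbb R^n$, a model matrix $X\in\mathbb R^{n\times p}$ with unit-norm columns, and the problem

$$\min_{\beta\in\mathbb R^p}\; F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_2\|\beta\|^2+\lambda_0\|\beta\|_0 . \tag{1}$$

It is called $(L_0L_2)$ when $\lambda_2>0$ and $(L_0)$ when $\lambda_2=0$. Hazimeh and Mazumder [8] arrange its local solutions in a hierarchy:

$$\text{FSI}(k)\text{ minima}\ \subseteq\ \text{PSI}(k)\text{ minima}\ \subseteq\ \text{CW minima}.$$

A coordinate-wise (CW) minimum cannot be improved by changing one coefficient. A partial (PSI) or full (FSI) swap inescapable minimum also resists the removal of up to $k$ features and the addition of up to $k$ others. A partial swap fits only the new coefficients, while a full swap refits all of them.

**Two ways to avoid poor minima:** The experiments in [8] point to two remedies for poor local solutions. One is to climb the hierarchy, at a cost that grows quickly with $k$. The other is to add shrinkage, which costs no computation. Section 6.6 of [8] reports that shrinkage helps even at high signal-to-noise ratio, and suggests that it does so by easing the optimization. We ask how the two remedies compare. How many samples does a swap of order $k$ save, and how much swap order is a given ridge penalty worth?

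**Our contributions:** We answer these questions for Gaussian designs with $n$ proportional to $s\log(p/s)$.

1. For $(L_0L_2)$, we determine the sharp sample size at which all FSI($k$) minima recover every signal whose entries exceed the selection threshold (Theorem 1). When $k=o(s)$, the CW, PSI($k$) and FSI($k$) classes share one threshold.
2. We describe exactly the pairs $(\lambda_2,k)$ for which this threshold equals that of the global minimizer (Lemma 1).
3. For $(L_0)$, we prove an all-or-nothing transition in $k$. Just below an explicit order, some FSI($k$) minimum misses almost all true features. Just above it, all FSI($k$) minima are globally optimal. PSI($k$) has no such transition at any order $O(s)$ (Theorem 2).

### 1.1 Related work

Single swaps for sparsity-constrained problems were studied by Beck and Eldar [3]. The closest probabilistic result is due to Gamarnik and Zadik [7]. For least squares with the support size fixed at $s$, they exclude nontrivial single-swap minima when $n\ge Cs\log p$ and the noise is small, with $C$ unspecified. Chen, Sheehan and Zadik [4] show that the threshold for low-temperature local chains has order $s\log(p/s)$. We obtain exact constants, allow swaps of linear order, and do not fix the support size. Theorem 2 shows that the conclusion of [7] fails for the penalized problem.

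Guarantees for local solutions under nonconvex penalties usually assume sparsity of the solution [13] or impose a side constraint [9]. Olsson, Carlsson and Gerosa [10] observed that dense null vectors of $X$ create local minima, and proposed a small $L_1$ penalty as a remedy. The idea that shrinkage removes poor minima is thus due to [8, 10]. Neither paper determines how much is needed.

Our proofs borrow several tools. We use Maurey's random sparsification [11], the block structure of sparse regression codes [12], Frieze's combination of a second moment bound with concentration [6], and the transfer of exponentially likely events from a planted model [1].

### 1.2 Notation and Preliminaries

The columns of $X$ are $X_j=G_j/\|G_j\|$, where the $G_j\sim N(0,I_n/n)$ are independent. We observe $y=X\beta^\dagger+\epsilon$. The vector $\beta^\dagger$ is deterministic with support $T$ of size $s$, and $\epsilon$ is independent of $X$. We fix $\lambda_0>0$ and $\lambda_2\ge0$, and let $s\to\infty$ and $p/s\to\infty$ with

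$$\frac{n}{s\log(p/s)}\to\alpha\in(0,\infty),\qquad \frac{\|\epsilon\|^2}{s}\to\sigma^2,\qquad \frac{\|\beta^\dagger\|^2+\|\epsilon\|^2}{s}\to Y^2\in(0,\infty).$$

In particular, $s=o(n)$ and $\log p=o(n)$. We write "whp" for "with probability tending to one". Set

$$\mu=2\lambda_2,\qquad h=\sqrt{2\lambda_0(1+\mu)},\qquad \Lambda=\frac{\alpha h^2}{2Y^2},\qquad K=\lim\frac{2\lambda_0k}{Y^2s}\in[0,\infty).$$

Here $h$ is the selection threshold of coordinate descent, $\Lambda$ is the normalized sample size, and $K$ is the normalized swap order.

Let $e=y/\|y\|$. For $S\subseteq[p]$, define

$$\phi(S)=\min_{\theta\in\mathbb R^S}\big\{\|e-X_S\theta\|^2+\mu\|\theta\|^2\big\},\qquad P(S)=\frac{2\lambda_0|S|}{\|y\|^2},\qquad \Phi=\phi+P .$$

Thus $\Phi(S)$ is the cost of the model $S$ divided by $F(0)$, and $0\le\phi\le1$.

**Definition 1.** Let $\beta$ have support $S$ and residual $r=y-X\beta$, and suppose that $X_S^Tr=\mu\beta_S$. Let $k\ge1$.

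- $\beta$ is a *CW minimum* if $|\beta_j|\ge h/(1+\mu)$ for $j\in S$ and $|\langle X_j,r\rangle|\le h$ for $j\notin S$.
- $\beta$ is a *PSI($k$) minimum* if $F$ cannot be lowered by zeroing at most $k$ coordinates in $S$ and assigning arbitrary values to at most $k$ coordinates outside $S$.
- $\beta$ is an *FSI($k$) minimum* if $\Phi(S)\le\Phi(S')$ whenever $|S\setminus S'|\le k$ and $|S'\setminus S|\le k$.

The last class is the one computed by formulation (30) of [8]; see Remark 2.

We use three standard Gaussian facts; see [5] for the first two.

- A $d'\times d$ matrix with independent $N(0,1/n)$ entries has norm at most $\sqrt{d'/n}+\sqrt{d/n}+t$. If $d'=n\ge d$, its smallest singular value is at least $1-\sqrt{d/n}-t$. Each bound fails with probability at most $e^{-nt^2/2}$.
- An $n^{-1/2}$-Lipschitz function of standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.
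- If $Z$ has $n-o(n)$ independent $N(0,1/n)$ entries and $0<z<1$, then $\mathbb P(\|Z\|^2\le z)=e^{-nI(z)/2+o(n)}$, where $I(z)=z-1-\log z$.

The first fact and the identity $\mathbb E[\|X_T^T\epsilon\|^2\mid\epsilon]=s\|\epsilon\|^2/n$ give, whp,

$$\|X_T^TX_T-I\|=o(1),\qquad \|X_T^Ty-\beta_T^\dagger\|=o(\sqrt s),\qquad \|y\|^2=(Y^2+o(1))s. \tag{2}$$

## 2 Sample Thresholds for the Hierarchy

### 2.1 The $(L_0L_2)$ Problem

For numbers $a,w$ with $w+\mu>0$ and $a<w/(w+\mu)$, put

$$z=w-a(w+\mu),\qquad q=\frac{1+\mu}{w+\mu},\qquad E(a,w)=w-1-\log z .$$

In the proofs, $a$ is the fraction of $\|y\|^2$ explained by a group of false features. The number $w$ is the squared length of their normalized linear combination, so a small $w$ means that they nearly cancel. The exponent $E$ measures how rare such groups are.

**Definition 2.** The threshold function is

$$\Gamma(\mu,K)=\max\left\{1,\ \sup_{0<w\le1,\ \ K<a<\frac{w}{w+\mu}}\frac{(1+\mu)\,[K+(a-K)q]}{E(a,w)}\right\},$$

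with $\Gamma=1$ if the range of the supremum is empty.

**Theorem 1.** *Let $\lambda_2>0$.*

1. *Suppose $\Lambda>\Gamma(\mu,K)$ and $\min_{j\in T}|\beta_j^\dagger|\ge(1+\eta)h$ for some fixed $\eta>0$. Then whp the support $S$ of every FSI($k$) minimum satisfies $|S\triangle T|=o(s)$. If $K=0$, this holds for every CW minimum.*
2. *Suppose $1<\Lambda<\Gamma(\mu,K)$. There is $\eta=\eta(\mu,K,\Lambda)>0$ such that the following holds whenever $\|\beta^\dagger\|_\infty\le(1+\eta)h$. For every $\delta>0$, whp some FSI($k$) minimum has at most $\delta s$ true positives and $\Omega(s)$ false positives.*
3. *Suppose $\Lambda<1$. There is $\eta>0$ such that, whenever $\|\beta^\dagger\|_\infty\le(1+\eta)h$, whp every global minimizer has $\Omega(s)$ false positives.*

A global minimizer is FSI($k$) for every $k$, and $\Gamma(\mu,1)=1$. The threshold for global minimizers is therefore $\Lambda=1$. The threshold for the whole class FSI($k$) is

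$$n^*=\Gamma(2\lambda_2,K)\cdot\frac{2\|y\|^2\log(p/s)}{h^2}.$$

For a noiseless signal with entries just above $h$, the second factor is about $2s\log(p/s)$. Correlation thresholding is also known to succeed above that sample size [2].

### 2.2 Trading Shrinkage for Swaps

The following lemma reduces $\Gamma$ to one-dimensional formulas in two cases. Its proof is in Section A.

**Lemma 1.** *For $\mu>0$,*

$$\Gamma(\mu,0)=\sup_{\gamma>0}\frac{(1+\mu)^2\gamma^2}{(1+\gamma)\,(\mu\gamma+\log(1+\gamma))^2}.$$

*Moreover, $\Gamma(\mu,K)=1$ if and only if $(1+\mu)K\ge\kappa_c(\mu)$, where*

$$\kappa_c(\mu)=\sup_{0<t<1}\Big\{1+t+\frac{2t\log t}{1-t}-\mu\Big(\frac1t-t\Big)\Big\}.$$

For a noiseless signal with entries just above $h$, we have $(1+\mu)K\approx k/s$. Table 1 evaluates the two formulas numerically.

| $\lambda_2$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $0.025$ | $\ge0.0442$ |
|---|---|---|---|---|---|
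| $\Gamma(2\lambda_2,0)$ | 116 | 15 | 2.4 | 1.3 | 1 |
| $\kappa_c(2\lambda_2)$ | 0.91 | 0.76 | 0.39 | 0.16 | 0 |

Table 1: The factor of extra samples needed by the class of CW minima, and the relative swap order that removes this factor.

### 2.3 The $(L_0)$ Problem

Without shrinkage, spurious minima exist for every $\Lambda>1$, and they are not limited to signals near the selection threshold.

**Theorem 2.** *Let $\lambda_2=0$, $\Lambda>1$ and $\min_{j\in T}|\beta^\dagger_j|\ge h$. Put $\kappa^*=1+\sigma^2/h^2$. For every $\delta>0$, the following hold whp.*

1. *If $k\ge(\kappa^*+\delta)s$, then every FSI($k$) minimum is a global minimizer.*
2. *Some vector with at most $\delta s$ true positives is an FSI($k$) minimum for all $k\le(\kappa^*-\delta)s$, and a PSI($k$) minimum for all $k\le s/\delta$.*

**Remark 1.** Theorem 1 is sharp as a guarantee over all signals with entries above $h$. A particular strong signal may need fewer samples. For $\lambda_2>0$ and $K>0$, we only locate the PSI($k$) threshold between $\Gamma(\mu,K)$ and $\Gamma(\mu,0)$. Both theorems concern whole classes of minima, and hence guarantees valid for every initialization. The spurious minima in Part 2 of each theorem have objective above $F(0)$, so descent from zero does not reach them.

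**Remark 2.** Definition 4 of [8] can also be read as allowing the refit to discard any number of further features. Each move then contains a best subset problem on the current support. Under that reading, $\Phi(S)\le\min\{1,\Phi(S\cap T)\}$, and Lemma 3 below gives $o(s)$ false positives whenever $\Lambda>1$. The factor $\Gamma$ therefore comes from limiting the number of deletions.

## 3 Absence of Spurious Minima

For $\gamma>-1$, let $R(\gamma)=w-(1+\gamma)z+\log(1+\gamma)$. This function is concave, and

$$\max_\gamma R(\gamma)=R(1/z-1)=E(a,w),\qquad R\Big(\frac a{1-a}\Big)=\frac{\mu a}{1-a}-\log(1-a)\ge(1+\mu)a. \tag{3}$$

For a set $N$ of size $O(s)$, write

$$x(N)=\frac{2|N|}{\alpha s}=\frac{(1+\mu)P(N)}{\Lambda}+o(1).$$

The next lemma limits how well a set of false features can both cancel and align with a target. Its proof is in Section A.

**Lemma 2.** *Fix $C,\xi>0$. Let $W$ be a subspace of dimension at most $Cs$. Let $\mathcal A$ be a family of at most $2^s$ matrices with $0\preceq A\preceq I$ and $\operatorname{rank}(I-A)\le s$. Suppose $(W,\mathcal A)$ is independent of the columns indexed by $\mathcal P\subseteq[p]$.*

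*There is $c=c(C,\xi,\alpha)>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. Take any $A\in\mathcal A$, unit $r\in W$, $N\subseteq\mathcal P$ with $|N|\le Cs$, and unit $\theta\in\mathbb R^N$. Put*

$$g=X_N\theta,\qquad u=\langle g,Ar\rangle,\qquad w=\langle g,Ag\rangle,\qquad a=\frac{u^2}{w+\mu},\qquad z=w-u^2.$$

*Then $z>0$, and $R(\gamma)\le x(N)+\xi$ for all $\gamma\ge0$. In particular, by (3),*

$$\max\{(1+\mu)a,\,-\log(1-a)\}\le x(N)+\xi,\qquad\text{and}\qquad E(a,w)\le x(N)+\xi\ \text{ if } w\le1. \tag{4}$$

For $T_1\subseteq T$, let $A_{T_1}=I-X_{T_1}(X_{T_1}^TX_{T_1}+\mu I)^{-1}X_{T_1}^T$. Eliminating the coefficients on $T_1$ gives, for $N\subseteq T^c$,

$$\phi(T_1\cup N)=\min_{t\in\mathbb R,\ \|\theta\|=1}\big\{\phi(T_1)-2tu+t^2(w+\mu)\big\}=\phi(T_1)-\max_{\|\theta\|=1}a. \tag{5}$$

Here $u,w,a$ are computed with $A=A_{T_1}$ and $r=e$. In this section we apply Lemma 2 to these matrices, with $\mathcal P=T^c$ and $\xi\to0$ slowly.

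**Lemma 3.** *Fix $C$. Whp, uniformly over $T_1\subseteq T$ and $N\subseteq T^c$ with $|N|\le Cs$,*

$$\phi(T_1)=1-\frac{\|\beta^\dagger_{T_1}\|^2}{(1+\mu)\|y\|^2}+o(1),\qquad \Phi(T_1\cup N)\ge\Phi(T_1)+\Big(1-\frac1\Lambda\Big)P(N)-o(1).$$

*Proof.* The first statement follows from (2). The second follows from (4) and (5). □

*Proof of Theorem 1, Part 1.* At a CW minimum, $\mu\|\beta\|^2=\langle y-X\beta,X\beta\rangle\le\|y\|^2/4$. The nonzero entries have magnitude at least $h/(1+\mu)$. Hence $\|\beta\|^2=O(s)$ and $|S|=O(s)$.

**False positives.** Let $T_1=S\cap T$, $J=S\setminus T$ and $M=P(J)$. Suppose that $|J|\ge\delta s$ for a fixed $\delta>0$. Write $\beta_J/\|y\|=t\theta$ with $\|\theta\|=1$, and define $u,w,a$ as in (5). Then $t=u/(w+\mu)$ and $\phi(S)=\phi(T_1)-a$. The bound (4) and the lower bound on the entries give

$$a\le M/\Lambda+o(1),\qquad M\le(1+\mu)t^2=aq. \tag{6}$$

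Since $\Lambda>1$, it follows that $q>1$, and so $w<1$, for large $n$. Applying (4) again,

$$E(a,w)\le(1+\mu)M/\Lambda+o(1). \tag{7}$$

We claim that, with $K_1=\min\{K,M\}$,

$$M\le K_1+(a-K_1)q+o(1). \tag{8}$$

For $K=0$, this is (6), which used only the CW conditions. For $K>0$, let $d=\min\{k,|J|\}$ and $\nu=d/|J|$. Then $\nu$ is bounded away from zero. Form $\theta'$ by zeroing a uniformly random set of $d$ entries of $\theta$.

An entry survives with probability $1-\nu$, and a pair survives with probability $(1-\nu)^2+O(1/|J|)$. The matrix $Q=X_J^TA_{T_1}X_J+\mu I$ has diagonal entries at most $1+\mu$. Therefore

$$\mathbb E\langle X_J\theta',A_{T_1}e\rangle=(1-\nu)u,\qquad \mathbb E\,\theta'^TQ\theta'\le(1-\nu)^2(w+\mu)+\nu(1-\nu)(1+\mu)+o(1).$$

Multiply $\theta'$ by the bounded number $u/[(1-\nu)(w+\mu)+\nu(1+\mu)]$ and refit on $T_1$. In expectation, the surviving features lower $\phi(T_1)$ by at least $a(1-\nu)/(1-\nu+\nu q)-o(1)$. So some deletion of $d$ features raises $\phi(S)$ by at most

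$$\frac{a\nu q}{1-\nu+\nu q}+o(1). \tag{9}$$

This deletion lowers $P$ by $\nu M=K_1+o(1)$. The FSI($k$) property thus gives $M(1-\nu+\nu q)\le aq+o(1)$, which is (8).

If such minima existed with nonvanishing probability, we could pass to a subsequence on which $(a,w,M)$ converges, with $M>0$. The limit satisfies (6)–(8) without error terms, and it has $z>0$ by (7). If $K_1\ge a$, then (8) and $q\ge1$ give $M\le a$, contradicting (6). Hence $K_1<a<M$, so $K_1=K$. Now (7) and (8) give $\Lambda\le\Gamma(\mu,K)$, a contradiction. Thus $|J|=o(s)$, uniformly over the minima in question.

**False negatives.** There are $e^{o(n)}$ sets $J$ of size $o(s)$. By the singular value bounds, the Gram matrix of $X_{T\cup J}$ is $I+o(1)$ uniformly over them. Together with (2), this gives

$$\|X_T^T(y-X\beta)-(\beta_T^\dagger-\beta_T)\|^2=o(s).$$

By the CW conditions, each $j\in T\setminus S$ contributes at least $\eta^2h^2$ to the left side. Hence $|T\setminus S|=o(s)$. □

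## 4 Construction of Spurious Minima

We now find a set of false features for which the deletion bound (9) is attained. Its columns behave like orthonormal noise in all directions but one. Their sum is unusually short and is correlated with $y$.

Let $L$ be the span of $y$ and the columns of $X_T$. For $\theta\in\mathbb R^m$, write $t(\theta)=\langle\theta,\mathbf 1\rangle/\sqrt m$, and let $V(\theta)=(\|\theta\|^2-t(\theta)^2)^{1/2}$ be the distance from $\theta$ to the constant vectors. The proof of the next lemma is in Section A.

**Lemma 4.** *Fix $b>0$, $z\in(0,1)$, $C>0$, $\xi\in(0,1/2)$ and $M>\Lambda(b^2+I(z))/(1+\mu)$. Let $m=\lfloor MY^2s/(2\lambda_0)\rfloor$. Whp there is a set $J\subseteq T^c$ of size $m$, so that $P(J)=M+o(1)$, with the following properties.*

1. *For all $\ell\in L$ and $\theta\in\mathbb R^J$, the quantity $\|\ell-X_J\theta\|^2$ is within a factor $1\pm\xi$ of*
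$$\|\ell-t(\theta)be\|^2+z\,t(\theta)^2+V(\theta)^2.$$
2. *The bounds (4) hold with $A=I$, for every unit $r\in L+\operatorname{range}(X_J)$ and every $N\subseteq(T\cup J)^c$ with $|N|\le Cs$.*

For $\nu\in[0,1)$, define
$$\gamma_\nu=\frac{b^2}{z+\mu+(1+\mu)\nu/(1-\nu)},$$
and set $\gamma_1=0$. The following lemma controls all swaps around $J$ at once.

**Lemma 5.** *Let $J$ be as in Lemma 4 and let $n$ be large. Then $\phi(J)\le1/(1+\gamma_0)+\xi$. For $S\subseteq[p]$, put $T_1=S\cap T$, $N=S\setminus(T\cup J)$ and $\nu=|J\setminus S|/m$. If $|N|\le Cs$, then*

$$\Phi(S)-\Phi(J)\ge\frac{\phi(T_1)}{1+\gamma_\nu\phi(T_1)}-\frac1{1+\gamma_0}-\nu M+P(T_1)+\Big(1-\frac1\Lambda\Big)P(N)-5\xi. \tag{10}$$

*Proof.* Let $\theta$ be supported on $S\cap J$, and put $t=t(\theta)$. If $\nu=1$, then $\theta=0$. Otherwise $\|\theta\|^2\ge t^2/(1-\nu)$, with equality when $\theta$ is constant on $S\cap J$. Apply Part 1 of Lemma 4 with $\ell=e-X_{T_1}\beta_{T_1}$, and minimize over the coefficients. This shows that $\phi(S\setminus N)$ is within a factor $1\pm\xi$ of

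$$\min_t\Big\{(1-tb)^2\phi(T_1)+t^2\Big(z-1+\frac{1+\mu}{1-\nu}\Big)\Big\}=\frac{\phi(T_1)}{1+\gamma_\nu\phi(T_1)}\le1 .$$

Taking $S=J$ gives the first claim.

Every residual formed from $S\setminus N$ lies in $L+\operatorname{range}(X_J)$. By Part 2 of Lemma 4, a ridge fit on $N$ removes at most a fraction $P(N)/\Lambda+2\xi$ of its squared norm, net of the ridge penalty. Since $\phi\le1$, we get $\phi(S)\ge\phi(S\setminus N)-P(N)/\Lambda-2\xi$. Adding the penalties gives (10). □

We will use (10) as follows. Suppose that a family $\mathcal N$ of supports contains $J$, and that

$$\Phi(S)-\Phi(J)\ge c\,P(S\triangle J)-\xi'\qquad\text{for all }S\in\mathcal N. \tag{11}$$

Then a minimizer $\widehat S$ of $\Phi$ over $\mathcal N$ satisfies $P(\widehat S\triangle J)\le\xi'/c$. If every swap of order $k$ from $\widehat S$ stays in $\mathcal N$, the fit on $\widehat S$ is an FSI($k$) minimum. This fit has no zero coefficient on $\widehat S$, since deleting such an index would lower $\Phi$.

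### 4.1 The $(L_0L_2)$ Problem

*Proof of Theorem 1, Part 2.* Choose $(a,w)$ whose ratio in Definition 2 exceeds $\Lambda$. Then choose $K'\in(K,a)$ and $M$ such that

$$\frac{\Lambda E(a,w)}{1+\mu}<M<K'+(a-K')q. \tag{12}$$

By (3), $M>a>K'$, so $\nu':=K'/M<1$. Apply Lemma 4 with $b^2=a(w+\mu)$, $z=w-b^2$ and $C$ large. This is allowed because $b^2+I(z)=E(a,w)$. Let

$$\mathcal N=\{S:\ \nu\le\nu',\ P(S\setminus J)\le K'\}.$$

Put $\phi_\nu=1/(1+\gamma_\nu)$. Then $\phi_0=1-a$ and, since $q\ge1$, we have for $\nu\le\nu'$

$$\phi_\nu-\phi_0=\frac{a\nu q}{1-\nu+\nu q}\ge\nu M\cdot\frac{aq}{M-K'+K'q}=:(1+c_1)\,\nu M .$$

Here $c_1>0$ by (12). Also $\phi_\nu\le\phi_{\nu'}<1$, so we can fix $\eta>0$ with $c_2:=1-(1+\eta)^2\phi_{\nu'}>0$.

Lemma 3 and the bound on $\|\beta^\dagger\|_\infty$ give $\phi(T_1)\ge1-(1+\eta)^2P(T_1)-o(1)$. The first term on the right of (10) is at least $\phi_\nu\,\phi(T_1)$. Therefore, on $\mathcal N$,

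$$\Phi(S)-\Phi(J)\ge c_1\nu M+c_2P(T_1)+(1-1/\Lambda)P(N)-6\xi.$$

This gives (11) with $\xi'=7\xi$ and a constant $c>0$ that does not depend on $\xi$. Taking $\xi$ small makes $|\widehat S\triangle J|/s$ as small as we wish. Since $K<K'$, every swap of order $k$ from $\widehat S$ then stays in $\mathcal N$. Finally, $J\cap T=\emptyset$ and $|J|=\Omega(s)$. □

*Proof of Theorem 1, Part 3.* We have $E(a,1)=(1+\mu)a+O(a^2)$. So we can choose a small $a>0$ and then $M$ with $\Lambda E(a,1)/(1+\mu)<M<a$. Apply Lemmas 4 and 5 with $b^2=(1+\mu)a$, $z=1-b^2$ and $\xi$ small. They give $\min\Phi\le1-(a-M)/2$.

An optimal support $S$ has $P(S)\le1$, so Lemma 3 applies to it and gives

$$\Phi(S)\ge1-\big((1+\eta)^2-1\big)P(T)-P(S\setminus T)/\Lambda-o(1).$$

For small $\eta$, this keeps $P(S\setminus T)$ bounded away from zero. □

### 4.2 The $(L_0)$ Problem

*Proof of Theorem 2.* **Part 1.)** Let $F^*=\min F$, attained on a support $S^*$. Since $2\lambda_0=h^2$,

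$$F^*\le F(\beta^\dagger)=\lambda_0(\kappa^*+o(1))s<\lambda_0k .$$

In particular, $|S^*|<k$. Let $S$ be the support of an FSI($k$) minimum, and suppose that $|S\setminus S^*|>k$. Add $S^*$ to $S$, delete $k$ elements of $S\setminus S^*$, and refit. The new model costs at most $F^*+\lambda_0(|S|-k)<\lambda_0|S|$, a contradiction. Hence $S^*$ is one swap away from $S$, and $S$ is optimal.

**Part 2.)** We may assume $\delta<1/(2\kappa^*)$. Put $K^*=\kappa^*h^2/Y^2\le1$ and $K'=(\kappa^*-\delta/2)h^2/Y^2$. Lemma 3 and the lower bound on the signal give

$$\phi(T_1)+P(T_1)\ge K^*-o(1)\qquad\text{for all }T_1\subseteq T. \tag{13}$$

Apply Lemma 4 with a small constant $b$, and with $z=b^3$, $\xi=b$, $C=2/\delta$ and $M=4\Lambda\log(1/b)$. Its hypothesis holds because $b^2+I(b^3)<3\log(1/b)$. As $b\to0$, we have $M\to\infty$ and $b^2M\to0$. The implied constants below do not depend on $b$.

*Full swaps.* Let $\mathcal N=\{S:\nu M\le K',\ |S\setminus J|\le2s/\delta\}$. For $S\in\mathcal N$, put $v=\nu M$ and

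$$\Delta=\frac{\phi(T_1)}{1+\gamma_\nu\phi(T_1)}+P(T_1)-v .$$

Note that $\gamma_\nu v\le b^2M$. There are two cases, in each of which we take $b$ small.

- If $\phi(T_1)\ge3v$, the first term of $\Delta$ is at least $3v/(1+3b^2M)\ge2v$. So $\Delta\ge v+P(T_1)$.
- If $\phi(T_1)<3v$, the first term is at least $\phi(T_1)-3b^2M$. So (13) gives $\Delta\ge(K^*-K')/2$.

Since $v+P(T_1)\le2+o(1)$, both cases give $\Delta\ge\frac15(K^*-K')(v+P(T_1))$. Also $1/(1+\gamma_0)\le b$. Thus (10) yields (11) with $\xi'=7b$ and a constant $c>0$ that does not depend on $b$. It follows that

$$|\widehat S\triangle J|=O(b)\,s,\qquad \phi(\widehat S)\le\phi(J)+P(\widehat S\triangle J)=O(b).$$

For small $b$, the set $\widehat S$ has at most $\delta s$ true features. No full swap with at most $(\kappa^*-\delta)s$ deletions and $s/\delta$ additions improves it. This proves the FSI claim, and it also covers partial swaps of those sizes.

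*Larger partial swaps.* It remains to treat partial swaps that delete a set $S_1$ with $s/2\le|S_1|\le s/\delta$. Let $\psi=\frac12\exp(-4/(\alpha\delta)-1)$. Consider any vector $\beta'$ with at most $2s/\delta$ nonzeros outside $T\cup J$. Write $\theta=\beta'_J$ and $T_1=\operatorname{Supp}(\beta')\cap T$. The logarithmic bound in (4) and Part 1 of Lemma 4 give

$$\|e-X\beta'\|^2\ge\psi\big[(1-t(\theta)b)^2\phi(T_1)+V(\theta)^2\big]. \tag{14}$$

First apply (14) to the fit of $e$ on $\widehat S$, and let $\widehat\theta$ be its restriction to $J$. The left side is $O(b)$, and $\phi(\widehat S\cap T)\ge K^*/2$ by (13). Hence $t(\widehat\theta)\ge1/(2b)$ and $V(\widehat\theta)\le1$ for small $b$.

Now let $\theta$ be the restriction to $J$ after the partial swap. Choose $Z\subseteq S_1\cap J$ and $Z'\subseteq(\widehat S\cap J)\setminus S_1$, both of size $\lfloor s/4\rfloor$. These sets exist for small $b$, because $m/s$ is large. The vector $\theta$ vanishes on $Z$ and equals $\widehat\theta$ on $Z'$. Since $\mathbf 1_{Z'}-\mathbf 1_Z$ is orthogonal to the constant vectors,

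$$V(\theta)\ge\frac{\langle\widehat\theta,\mathbf 1_{Z'}\rangle}{\sqrt{2|Z|}}\ge\frac{t(\widehat\theta)\sqrt{|Z|/m}-V(\widehat\theta)}{\sqrt2}=\Omega\big((b^2M)^{-1/2}\big).$$

By (14), the normalized loss after the swap is $\Omega(1/(b^2M))$. Before the swap it was at most $1$, and the swap lowers $P$ by only $O(1/\delta)$. For small $b$, the swap increases $F$. □

## A Appendix: Proofs and Technical Details

### A.1 Proof of Lemma 1

Write $D(\gamma)=\mu\gamma+\log(1+\gamma)$ and $v=a/(w+\mu)$. For $K=0$, the ratio in Definition 2 equals $(1+\mu)^2v/E$.

We have $v\le w/(w+\mu)^2\le1/(4\mu)$. The function $\gamma^2/((1+\gamma)D(\gamma))$ is continuous, with limits $0$ and $1/\mu$ at the two ends of $(0,\infty)$. So it equals $2v$ at some $\gamma$. At this $\gamma$,

$$E\ge R(\gamma)=(1+\gamma)v(w+\mu)^2-\gamma(w+\mu)+D\ge D-\frac{\gamma^2}{4v(1+\gamma)}=\frac D2 .$$

The ratio is therefore at most $(1+\mu)^2\gamma^2/((1+\gamma)D^2)$.

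Conversely, given $\gamma>0$, take $w=\log(1+\gamma)/\gamma$ and $z=1/(1+\gamma)$. Then $z<w<1$ and $E=(1+\gamma)(w-z)$, so the ratio equals this bound. The bound tends to $1$ as $\gamma\to0$. This proves the first formula.

For the second statement, put $H=(1+\mu)[K+(a-K)q]-E$ and $t=1/q$. By (3), $H\le(1+\mu)(a-K)(q-1)$. So for $q\ge1$, the inequality $H>0$ forces $q>1$ and $a>K$, and then $z>0$ forces $w>0$. Thus $\Gamma>1$ if and only if $H>0$ for some $t\in(0,1)$ and some real $a$ with $z>0$.

For fixed $t$, the function $H$ is concave in $a$ and is maximized at $z=t^2$. Substituting this value and $w=(1+\mu)t-\mu$ gives

$$\frac t{1-t}\max_aH=1+t+\frac{2t\log t}{1-t}-\mu\Big(\frac1t-t\Big)-(1+\mu)K .\qquad\square$$

### A.2 Proof of Lemma 2

Condition on $(W,\mathcal A)$. Fix $\bar\gamma$ with $\log(1+\bar\gamma)>2C/\alpha+\xi+1$.

First fix $A,r,N,\theta$, a number $\gamma\in[0,\bar\gamma]$ and a real number $\tau$. Compute $u,w$ from $g=G_N\theta\sim N(0,I/n)$. A Gaussian integral gives

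$$\mathbb E\,e^{\frac n2(2\tau u-\gamma w)}=\det(I+\gamma A)^{-1/2}\,e^{\frac n2\tau^2r^TA^2(I+\gamma A)^{-1}r}\le(1+\gamma)^{-(n-s)/2}\,e^{\frac{n\tau^2}{2(1+\gamma)}} .$$

By Markov's inequality, the bound

$$2\tau u-\frac{\tau^2}{1+\gamma}-\gamma w+\log(1+\gamma)\le x(N)+\xi/2 \tag{15}$$

fails with probability at most $\exp(-nx(N)/2-n\xi/4+O(s))$. The number of sets $N$ of a given size $j\le Cs$ is at most $(ep/j)^j\le\exp(nx(N)/2+o(n))$.

The singular value bounds and a union bound give a constant $C'$ such that $\|G_N\|\le C'$ for all these sets, outside an event of exponentially small probability. Since $\log p=o(n)$, we may also assume that every $\|G_j\|$ is within any fixed distance of $1$. Then $\|X_N-G_N\|$ is uniformly as small as we wish.

On this event, the left side of (15) is Lipschitz in $(r,\theta,\gamma,\tau)$ for $|\tau|\le2C'(1+\bar\gamma)$, with a constant that does not depend on $n$. A sufficiently fine net for these variables, together with the choice of $A$, has $e^{O(s)}=e^{o(n)}$ elements. A union bound therefore proves (15) uniformly, for $g=X_N\theta$ and with $\xi$ in place of $\xi/2$, with probability at least $1-e^{-cn}$.

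Taking $\tau=(1+\gamma)u$ gives $R(\gamma)\le x(N)+\xi$ on $[0,\bar\gamma]$. If $z\le1/(1+\bar\gamma)$, then $R(\bar\gamma)\ge\log(1+\bar\gamma)-1$, which contradicts the choice of $\bar\gamma$. Hence $z>1/(1+\bar\gamma)$, and $R$ is decreasing on $[\bar\gamma,\infty)$. □

### A.3 Proof of Lemma 4

Condition on $(X_T,y)$, and put $E=b^2+I(z)$. For $J\subseteq T^c$ of size $m$, decompose

$$g:=m^{-1/2}\sum_{j\in J}G_j=g_1e+g_2+g_3,\qquad g_2\in L\cap e^\perp,\quad g_3\in L^\perp .$$

Call $J$ a *candidate* if $g_1\ge b$ and $\|g_3\|^2\le z$. A fixed set is a candidate with probability $e^{-nE/2+o(n)}$.

**Step 1: a typical candidate has both properties.** Fix $J$ and a small $\omega>0$, and let $B=G_J(I-\mathbf 1\mathbf 1^T/m)$. The objects $g_1,g_2,g_3,B$ and the columns outside $T\cup J$ are independent. Conditionally on $J$ being a candidate, each of the following fails with exponentially small probability:

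- $g_1\le b+\omega$, $\|g_2\|\le\omega$ and $\|g_3\|^2\ge z-\omega$. The last bound uses that $I$ is strictly decreasing on $(0,1)$.
- The singular values of $B$ on $\mathbf 1^\perp$ lie in $[1-\omega,1+\omega]$.
- The projection of $B$ onto $L+\mathbb Rg_3$ has norm at most $\omega$. This space has dimension $O(s)=o(n)$.

When these hold, writing $t=t(\theta)$,

$$\ell-G_J\theta=(\ell-tbe)-tg_3-B\theta+O(\omega|t|).$$

The three main terms are orthogonal up to a relative error $O(\omega)$. Their squared norms are $\|\ell-tbe\|^2$, $(z+O(\omega))t^2$ and $(1+O(\omega))V(\theta)^2$.

Each $G_j$ with $j\in J$ equals $g/\sqrt m$ plus a column of $B$, so it has norm $1+O(\omega)$. Hence $\|X_J-G_J\|=O(\omega)$. Since $z>0$ is fixed, Property 1 follows for small $\omega$. Property 2 follows from Lemma 2, applied conditionally on $G_J$ with a large enough constant $C$.

Thus there is $c>0$ such that a fixed candidate violates one of the two properties with conditional probability at most $e^{-cn}$.

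**Step 2: a small pool contains no atypical candidate.** By hypothesis, $E<(1+\mu)M/\Lambda=\lim2m/(\alpha s)$. Choose $\zeta\in(0,c)$ with $E+\zeta$ below this limit. Fix $\mathcal P\subseteq T^c$ with

$$|\mathcal P|=\big\lceil m\,e^{n(E+\zeta)/(2m)}\big\rceil .$$

This size is $o(p)$, so such a set exists. It has at most $(e|\mathcal P|/m)^m=e^{n(E+\zeta)/2+o(n)}$ subsets of size $m$. The expected number of candidates in $\mathcal P$ that violate a property is therefore at most $e^{n\zeta/2-cn+o(n)}\to0$.

**Step 3: the pool contains a candidate.** Choose $z_1<z$ with $I(z_1)<I(z)+\zeta/2$, and let $d=\lceil e^{nI(z_1)/(2m)}\rceil$. Since $n/m\to\infty$,

$$\mathbb P\big(\langle G_j,e\rangle\ge b/\sqrt m\big)=e^{-(b^2+o(1))n/(2m)} .$$

The number of such columns in $\mathcal P$ is binomial, and its mean divided by $md$ tends to infinity. So whp we can form $m$ disjoint blocks of $d$ such columns. This choice is independent of the components of the columns in $L^\perp$.

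A set $J$ with one column from each block has $g_1\ge b$. Let $U$ be the number of these sets with $\|g_3\|^2\le z_1$. Then $\mathbb EU=d^me^{-nI(z_1)/2+o(n)}$.

If two such sets share $\rho m$ columns, their vectors $g_3,g_3'$ have coordinatewise correlation $\rho$. Put $\gamma=1/z_1-1$ and $\tau=(2-\rho)\gamma/2$. The inequality $(2-\rho)(1+\rho)\ge2$ and Taylor's theorem give

$$(1+\tau)^2-\rho^2\tau^2\ \ge\ 1+(2-\rho)\gamma+\tfrac12(2-\rho)(1-\rho)\gamma^2\ \ge\ (1+\gamma)^{2-\rho}.$$

By Chernoff's bound, uniformly in $\rho\in[0,1]$,

$$\mathbb P\big(\|g_3\|^2+\|g_3'\|^2\le2z_1\big)\le e^{n\tau z_1}\big[(1+\tau)^2-\rho^2\tau^2\big]^{-\dim(L^\perp)/2}\le e^{-n(2-\rho)I(z_1)/2+o(n)} .$$

At most $\binom mi d^{m-i}$ of the sets share exactly $i$ columns with a given one. Therefore

$$\frac{\mathbb EU^2}{(\mathbb EU)^2}\le e^{o(n)}\sum_{i=0}^m\binom mi\Big(\frac{e^{nI(z_1)/(2m)}}{d}\Big)^i\le2^me^{o(n)}=e^{o(n)} .$$

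It follows that $\mathbb P(\min_J\|g_3\|\le\sqrt{z_1})\ge e^{-o(n)}$, where the minimum is over these sets. This minimum is an $n^{-1/2}$-Lipschitz function of standard Gaussians. By concentration, its mean is at most $\sqrt{z_1}+o(1)$, and so it is at most $\sqrt z$ whp.

Hence $\mathcal P$ contains a candidate whp. By Step 2, this candidate has both properties. □
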